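\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,amsthm,array}
\setcopyright{none}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\B}{\mathrm{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bq}{\mathbf{q}}

\title[When Unverified Tests Suffice]{When Unverified Tests Suffice for Code Selection: A Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Generated programs are commonly selected with generated tests that nobody has
verified. We determine when this can work. Our model keeps B4's assumption
that correct programs share one execution signature, and lets tests and bugs
differ according to an unknown nonparametric law. With $N$ candidates, $K$ of
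them correct, and $M$ tests, selection has a sharp threshold at
$M(C-H/K)=\log(N/K)$. Here $C$ is the value of a verified test, and $H$ is the
uncertainty about a test's validity that the wrong programs leave unresolved.
With fewer tests, every selector has vanishing success. With more, a single
nearly linear-time selector succeeds without knowing $K$ or the law, provided
that correct candidates are rare. Since $H\le C$, forgoing verification costs
at most a factor $K/(K-1)$ in tests. We also find the threshold for every
budget of adaptively verified labels. For tests of unequal difficulty and
uncertain validity, B4 cannot pass the $K=1$ threshold, whatever its fixed
prior and even with exact inference. A supplementary theorem gives the
threshold when correct programs may disagree.
\end{abstract}
\maketitle

\section{Introduction}
A developer who selects generated code with generated tests has several ways
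to improve the outcome: change the selection rule, sample more programs,
generate more tests, or pay to have some tests verified. Comparing these
options requires knowing how much the pass/fail matrix can reveal to
\emph{any} rule.

Chen et al.~\cite{b4} asked for an optimal rule and proposed the Bayesian
selector B4. Cai~\cite{cai} showed that exact inference in its model is
tractable, because all correct programs lie in one signature group, and found
that exactness almost never alters B4's choice on archived matrices. That
study leaves open when the observations identify a correct program. It also
excludes growing test suites and verified labels. Exact inference could be
inactive because the matrix has nothing more to give, or because the model
overlooks what it gives.

We determine what the matrix gives. Suppose that a fraction $\beta$ of the
tests may be verified. The boundary between possible and impossible selection
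is
\begin{equation}
M\Bigl(C-\frac{H_\beta}{K}\Bigr)=\log\frac NK,\label{eq:boundary}
\end{equation}
where $H_\beta$ is the label entropy per test that remains after the most
ambiguous tests have been verified. Informally, each correct candidate
supplies $MC-\log(N/K)$ nats of evidence. Together they must pay for the
unknown labels, and they pay only once because they share them.

\begin{enumerate}
\item \textbf{RQ1: When is selection possible?} The threshold
\eqref{eq:boundary} is sharp, even against adaptive verification
(Theorem~\ref{thm:main}). Without verification it has a finite form for all
$N,M,K$ (Theorem~\ref{thm:finite}). It replaces the pass@$N$ curve by a
higher Poisson tail (Corollary~\ref{cor:poisson}).
\item \textbf{RQ2: What must the selector know?} When correct candidates are
rare, it needs neither the law nor $K$. One rule with no tuning parameters
attains the threshold (Section~\ref{sec:selector}). Most tests may be invalid,
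and wrong programs may form groups far larger than the correct one.
\item \textbf{RQ3: Does B4 attain the threshold?} With heterogeneous tests,
neither B4 nor its exact marginal can pass the threshold for a single correct
candidate (Theorem~\ref{thm:b4}). In an example with just two kinds of test,
both fail however fast the test suite grows.
\end{enumerate}

Appendix~\ref{sec:disagree} removes the shared-signature assumption, which
the proxy labels in one of Cai's archives call into question.

\section{Related work and scope}

\paragraph{B4 and exact inference.}
We inherit the deterministic correct row and the signature groups from
B4~\cite{b4}, which also analyzes MaxPass and CodeT~\cite{codet} under
homogeneous pass rates. The single-candidate loss and its exact marginal are
taken from Cai~\cite{cai}. Cai's appendix gives a failure family for B4 and
two indistinguishable worlds, both with two tests. We let the number of tests
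grow and locate the boundary for all selectors.

\paragraph{Guarantees for particular rules.}
ACES~\cite{aces} allows test-specific pass rates and proves a Hoeffding bound
for weighted pass counts. Xu et al.~\cite{xu} prove exponential reliability
of pass-count selection under a margin assumption. Menet et al.~\cite{menet}
compare the signal-to-noise ratios of hard and soft consensus estimators.
Galanti et al.~\cite{galanti} separate, empirically, the loss due to a
selection rule from the loss due to its tests. We know of no earlier sharp
threshold, over all selectors, for code selection with unverified tests.

\paragraph{Acquiring verified evidence.}
TiCoder~\cite{ticoder} asks a user to validate generated tests. Chan and
Cotterell~\cite{chan} bound the queries used in program induction with a
given prior, and Dughmi et al.~\cite{dughmi} study the cost of verifying
candidates. Our query rule is a form of uncertainty sampling~\cite{lewis}.
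What is new is its exact value in this problem and the proof that no
adaptive rule has a better threshold.

\paragraph{Standard tools.}
Theorem~\ref{thm:finite} follows the information-spectrum
method~\cite{verduhan}. Replacing an unknown law by a universal code, and
counting types, are classical~\cite{ck}. For $K=1$ without verification, the
problem resembles random coding and universal outlier testing~\cite{lnv};
for uniform rows it is a birthday problem. Our partition of the tests uses
the sampling approach to weak regularity~\cite{ls}. The truncated second
moment in Appendix~\ref{sec:disagree} is modeled on planted-subgraph
inference~\cite{mossel}.

\section{Model, observations, and the selection threshold}
Logarithms are natural and $h$ is binary entropy. For $p\in[0,1]$, write
$p[1]=p$ and $p[0]=1-p$. ``With high probability'' means with probability
tending to one as $M\to\infty$.

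Let $\mathcal U$ be a compact metric space of \emph{bug types}, with a Borel
probability measure $\nu$ of full support. A test is a random pair $(V,Y)$.
The bit $Y$ records its validity. The \emph{profile} $V:\mathcal U\to[0,1]$
is a continuous function giving the pass probability of each bug type. The
joint law of $(V,Y)$ does not depend on $N$ or $M$. The matrix
$E\in\{0,1\}^{N\times M}$, with rows $E_i$, is generated as follows.
\begin{enumerate}
\item Draw $M$ independent tests. Write $\bV=(V_j)_j$ and $\bY=(Y_j)_j$.
\item Choose $K\ge1$ of the $N$ candidates uniformly. These are correct, and
their rows equal $\bY$.
\item Every other candidate $i$ independently draws $U_i\sim\nu$ and passes
each test $j$ independently with probability $V_j(U_i)$.
\end{enumerate}
B4's model, conditional on its parameters and on $K$, has one bug type and
$V=\theta_Y$. The general model includes latent classes and item-response
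models with bounded abilities. A type of positive mass with
$V(u)\in\{0,1\}$ is a shared bug: a positive fraction of all candidates then
have one wrong signature.

Put $q=\Prob(Y=1\mid V)$ and define
\[
c(u)=\Ex\bigl[-\log V(u)[Y]\bigr],\qquad C=\min_{u\in\mathcal U}c(u),
\qquad H=\Ex\,h(q).
\]
We assume throughout that $c:\mathcal U\to[0,\infty]$ is continuous. This
holds if $\mathcal U$ is finite or if $\Ex\sup_u[-\log V(u)[Y]]<\infty$.
Cross-entropy is at least entropy, so $H\le C$. If $F$ is the distribution
function of $h(q)$, set
\[
H_\beta=\int_0^{1-\beta}F^{-1}(t)\,dt,\qquad 0\le\beta\le1.
\]
Thus $H_0=H$ and $H_1=0$. Write $q_j=\Prob(Y_j=1\mid V_j)$ and
$\bq=(q_j)_j$. By convergence of empirical quantiles, the sum of the
$M-\lfloor\beta M\rfloor$ smallest values of $h(q_j)$ is $MH_\beta+o_P(M)$.

A \emph{selector with budget $\beta$} sees $E$, adaptively asks for at most
$\lfloor\beta M\rfloor$ labels $Y_j$, and returns one candidate. It may
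randomize. It succeeds if that candidate is correct. An \emph{informed}
selector is also given the law, $K$, and all the profiles $\bV$.

\begin{theorem}[Selection capacity]
\label{thm:main}
Fix $\beta\in[0,1]$. Let $M\to\infty$, with $N$ and $K$ depending on $M$, and
put
\[
\Theta_M=\frac1M\log\frac NK+\frac{H_\beta}{K}.
\]
\begin{enumerate}
\item[(a)] If $\limsup\Theta_M<C$ and $K(\log M)/N\to0$, the selector of
Section~\ref{sec:selector} succeeds with high probability. It depends only on
$E$, $\beta$ and the requested labels, and uses $O(NM\log^2M)$ arithmetic
operations.
\item[(b)] If $\liminf\Theta_M>C$, the success probability of every informed
selector with budget $\beta$ tends to zero.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:selector}
and~\ref{sec:converse}. For $0<C<\infty$, the number of tests required,
relative to a fully verified suite, is $C/(C-H_\beta/K)\le K/(K-1)$. With two
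correct candidates, twice as many unverified tests therefore do the work of
verified ones, to first order. Equality holds when $\beta=0$, there is one
bug type, and $q=V$. In that case one correct candidate is statistically
identical to the wrong ones.

\begin{corollary}[Sampling law]
\label{cor:poisson}
Let each candidate instead be correct independently with probability
$\pi=e^{-(R+o(1))M}$, where $0<R<C$, and let $N\pi\to\kappa\in(0,\infty)$.
If $H_\beta/(C-R)$ is not a positive integer, the optimal success probability
tends to
\[
\Prob\Bigl(\mathrm{Poisson}(\kappa)>\frac{H_\beta}{C-R}\Bigr).
\]
The selector of Section~\ref{sec:selector} attains this limit.
\end{corollary}
\begin{proof}
The number of correct candidates converges in law to
$\mathrm{Poisson}(\kappa)$. Condition on it and apply
Theorem~\ref{thm:main} to each fixed $K\ge1$.
\end{proof}

Pass@$N$ tends to $\Prob(\mathrm{Poisson}(\kappa)>0)$, since it asks for one
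correct sample. Selection needs $\lfloor H_\beta/(C-R)\rfloor+1$ of them.

\subsection{A worked example with easy and hard tests}
\label{sec:example}
Take one bug type. Half the tests are easy, with $V=3/4$ and $q=9/10$. The
others are hard, with $V=1/4$ and $q=1/2$. Then $C\approx0.6173$ and
$H\approx0.5091$. Verification should begin with hard tests, giving
$H_{1/4}\approx0.3358$ and $H_{1/2}\approx0.1625$. In
Table~\ref{tab:example}, a second correct candidate is worth more than
verifying a quarter of the suite.

\begin{table}[t]
\caption{Tests needed in the worked example, relative to a fully verified
suite. Entries are the asymptotic ratios $C/(C-H_\beta/K)$.}
\label{tab:example}
\centering
\begin{tabular}{lrrrr}
\toprule
Verified fraction & $K=1$ & $K=2$ & $K=3$ & $K=10$\\
\midrule
$0$ & 5.71 & 1.70 & 1.38 & 1.09\\
$1/4$ & 2.19 & 1.37 & 1.22 & 1.06\\
$1/2$ & 1.36 & 1.15 & 1.10 & 1.03\\
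\bottomrule
\end{tabular}
\end{table}

B4's own model hides this tradeoff. When $\theta_0\ne\theta_1$, the pass rate
of wrong programs reveals each label, so $H=0$.

\section{A finite bound on the evidence in one group}
Given $\bV$, the label vector has law $Q$, and the wrong rows are independent
of it and iid with law $g$, where
\[
Q(r)=\prod_jq_j[r_j],\qquad g(r)=\int\prod_jV_j(u)[r_j]\,\nu(du).
\]
Let $k_r$ be the multiplicity of signature $r$. Let $P_0=g^{\otimes N}$ be
the law of a matrix with no correct row. Summing over the possible correct
sets gives, whenever $g(r)>0$,
\begin{equation}
\Prob(E=\mathbf e,\bY=r\mid\bV)
=P_0(\mathbf e)\,\alpha(r)\binom{k_r(\mathbf e)}K,
\qquad \alpha(r)=\frac{Q(r)}{\binom NKg(r)^K}.
\label{eq:change}
\end{equation}
The next two results hold for arbitrary laws $Q$ and $g$ on $\{0,1\}^M$.

\begin{lemma}[Accidental consensus]
\label{lem:false}
Draw at most $N$ iid rows from $g$, with multiplicities $k_r$. Let $Q'$ be a
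fixed probability mass function and let $t\ge1$. With probability at least
$1-2e^{-t}$, every observed signature satisfies
\begin{equation}
\log\frac{k_r}{Ng(r)}+\frac1{k_r}\log Q'(r)\le1+t.\label{eq:false}
\end{equation}
\end{lemma}
\begin{proof}
If multiplicity $k$ would violate \eqref{eq:false} at $r$, then
\[
\Prob(k_r=k)\le\bigl(eNg(r)/k\bigr)^k\le Q'(r)e^{-kt}.
\]
Sum over $r$ and $k\ge1$.
\end{proof}

\begin{theorem}[Finite characterization]
\label{thm:finite}
Let $P^*$ be the optimal success probability of an informed selector without
verification, and put
\[
\iota=\log\frac K{Ng(\bY)}+\frac1K\log Q(\bY).
\]
For all $N,M,K$ and $t\ge1$,
\[
\Prob(\iota>1+t)-3e^{-t}\le P^*\le\Prob(\iota>-1-2t)+2e^{-t}.
\]
\end{theorem}
\begin{proof}
For the lower bound, maximize the left side of \eqref{eq:false} with $Q'=Q$
and return a uniform member of the winning group. This score increases with
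$k_r$, so $\bY$ scores at least $\iota$. By Lemma~\ref{lem:false}, all other
signatures score at most $1+t$, except with probability $2e^{-t}$. Given
$(\bV,\bY)$ with $\iota>1+t$, the expected wrong fraction in the group of
$\bY$ is at most $Ng(\bY)/K\le e^{-t}$.

For the upper bound, fix $\bV$ and the selector's randomness. Given $E$ and
$\bY$, the correct set is uniform within the group of $\bY$. Hence success
together with $k_\bY>Ke^t$ has probability at most $e^{-t}$. If
$k_\bY\le Ke^t$ and $\iota\le-1-2t$, then $g(\bY)>0$ and
\[
\alpha(\bY)\binom{k_\bY}K\le e^{K\iota}(ek_\bY/K)^K\le e^{-t}.
\]
For each matrix, success requires $\bY$ to be the one signature returned.
Summing \eqref{eq:change} over matrices bounds success in this case by
$e^{-t}$.
\end{proof}

To evaluate $\iota$, put $\|x\|=M^{-1}\sum_j|x_j|$ and $v^u=(V_j(u))_j$.
Uniform continuity of each profile and bounded convergence give
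\begin{equation}
\Ex\sup_{d(u,u')\le\rho}\|v^u-v^{u'}\|
\le\Ex\sup_{d(u,u')\le\rho}|V(u)-V(u')|\longrightarrow0
\quad(\rho\to0).\label{eq:modulus}
\end{equation}
For an integer $n\ge1$ and $w\in[0,1]^M$, define the smoothed log-likelihood
$\lambda_n(r,w)=\sum_j\log(w_j[r_j]+1/n)$. It satisfies
\begin{equation}
|\lambda_n(r,w)-\lambda_n(r,w')|\le nM\|w-w'\|,\qquad
\log g(r)\le\max_u\lambda_n(r,v^u).\label{eq:lipschitz}
\end{equation}

\begin{lemma}[Exponents]
\label{lem:lln}
There are constants $C^{(n)}\uparrow C$ such that, in probability,
\[
-\frac1M\max_u\lambda_n(\bY,v^u)\to C^{(n)},\qquad
-\frac1M\log g(\bY)\to C,\qquad -\frac1M\log Q(\bY)\to H.
\]
\end{lemma}
\begin{proof}
Let $c^{(n)}(u)=\Ex[-\log(V(u)[Y]+1/n)]$ and $C^{(n)}=\min_uc^{(n)}(u)$. The
first limit follows from the law of large numbers on a finite $\rho$-net,
together with \eqref{eq:modulus} and \eqref{eq:lipschitz}. The continuous
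functions $c^{(n)}$ increase to $c$. For $x<C$, the compact sets
$\{c^{(n)}\le x\}$ decrease to the empty set, so one of them is empty. Thus
$C^{(n)}\uparrow C$.

By \eqref{eq:lipschitz}, this gives the lower bound in the second limit. For
the upper bound, suppose $C<\infty$ and let $O=\{c<C+\delta\}$, where
$\delta>0$. This set is open and nonempty, so $\nu(O)>0$. Jensen's inequality
gives
\[
\log g(\bY)\ge\log\nu(O)+\sum_j\frac1{\nu(O)}\int_O\log V_j(u)[Y_j]\,\nu(du).
\]
The summands are iid and nonpositive, with mean at least $-C-\delta$. The law
of large numbers completes the second limit and also gives the third.
\end{proof}

\section{A universal selector}
\label{sec:selector}
An ordinary selector knows neither $g$ nor $Q$. Ours learns substitutes from
a few candidates, which are unlikely to be correct. Put
$L=\lfloor\frac14\log_2M\rfloor$ and call the first $2L$ candidates
\emph{pilots}. Under the hypotheses of Theorem~\ref{thm:main}(a), the
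following steps are feasible for all large $M$.

\begin{enumerate}
\item \emph{Group the tests.} Put two tests in the same \emph{cell} if each
of the first $L$ pilots has the same outcome on both. There are at most
$M^{1/4}$ cells. Let $\Pi$ replace each coordinate of a vector by its cell
average.
\item \emph{Describe the wrong programs.} Use the other pilots to define
\[
\log\hat g_n(r)=\max_{L<i\le2L}\lambda_n(r,\Pi E_i).
\]
\item \emph{Verify.} If $\beta>0$, verify $\lceil\sqrt M\rceil$ uniformly
sampled tests in each cell, or the whole cell if it is smaller. Let
$\hat q_j$ be the valid fraction in the sample from the cell of $j$. Spend
the remaining budget on the unverified tests with largest $h(\hat q_j)$,
breaking ties by index. Let $J$ be the set left unverified.
\item \emph{Encode the labels.} For a cell $\Gamma$, let
$d_\Gamma=|\Gamma\cap J|$ and $m_\Gamma(r)=\sum_{j\in\Gamma\cap J}r_j$. With
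$\B$ the Beta function, define the probability mass function
\[
\hat Q(r)=\ind\{r_j=Y_j\text{ for all }j\notin J\}
\prod_\Gamma\B\bigl(m_\Gamma(r)+1,\,d_\Gamma-m_\Gamma(r)+1\bigr).
\]
\item \emph{Score the groups.} With multiplicities counted among non-pilots,
put
\[
S_n(r)=\log\frac{k_r}{N\hat g_n(r)}+\frac1{k_r}\log\hat Q(r).
\]
Try $n=1,\dots,L$ in order. At the first $n$ for which some observed
signature has $S_n(r)>M/n$, return a uniform member of a highest-scoring
group. If there is no such $n$, return any candidate.
\end{enumerate}
Each row is compared with $L$ pilots at $L$ smoothing levels, which gives the
stated running time.

All pilots are wrong with probability at least $1-2LK/N\to1$. For the rest of
this section we condition on a correct set that contains no pilot. We use one
elementary estimate repeatedly. Suppose that, given the cells and a vector
$x$, the bits $\xi_j$ are independent Bernoulli$(x_j)$. Then Cauchy--Schwarz
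gives
\begin{equation}
\Ex\|\Pi(\xi-x)\|\le\frac1M\Ex\sum_\Gamma\sqrt{|\Gamma|}\le M^{-3/8}.
\label{eq:variance}
\end{equation}

\begin{lemma}[The pilots recover the profiles]
\label{lem:pilots}
Let $f$ be a bounded measurable function of a profile, and let
$x=(f(V_j))_j$. Then $\|x-\Pi x\|\to0$ in probability. Moreover, for each
fixed $n$,
\begin{equation}
\max_{r\in\{0,1\}^M}\Bigl|\log\hat g_n(r)-\max_u\lambda_n(r,v^u)\Bigr|
=o_P(M).\label{eq:ghat}
\end{equation}
\end{lemma}
\begin{proof}
Consider one test and an infinite sequence of wrong candidates. Let
$\mathcal F_L$ be generated by the first $L$ types and their outcomes on this
test. Among candidates whose types lie in an open ball $O$, the pass fraction
converges almost surely to $\nu(O)^{-1}\int_OV\,d\nu$. Shrinking balls around
a countable dense set recovers the continuous function $V$. Thus $V$ is
measurable with respect to the completion of $\mathcal F_\infty$, and
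martingale convergence gives
\[
\Ex\bigl|f(V)-\Ex[f(V)\mid\mathcal F_L]\bigr|\to0.
\]
Let $\bar x_j$ be this conditional expectation for test $j$. It is the same
function of $(U_i,E_{ij})_{i\le L}$ for every $j$, so $\Pi\bar x=\bar x$.
Since $\Pi$ contracts $\|\cdot\|$, we have $\|x-\Pi x\|\le2\|x-\bar x\|$.
This proves the first claim.

Apply it to $f(V)=V(u)$ for $u$ in a finite net. With \eqref{eq:modulus}, it
follows that $\sup_u\|v^u-\Pi v^u\|\to0$ in probability. By
\eqref{eq:variance},
\[
\Ex\max_{L<i\le2L}\|\Pi E_i-\Pi v^{U_i}\|\le LM^{-3/8}\to0.
\]
For each $\rho>0$, compactness and full support make
$U_{L+1},\dots,U_{2L}$ a $\rho$-net with high probability. Using
\eqref{eq:modulus} again, the Hausdorff distance between
$\{\Pi E_i:L<i\le2L\}$ and $\{v^u:u\in\mathcal U\}$ tends to zero in
probability. Now \eqref{eq:lipschitz} gives \eqref{eq:ghat}.
\end{proof}

\begin{lemma}[Cost of the unverified labels]
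\label{lem:code}
$-\log\hat Q(\bY)\le MH_\beta+o_P(M)$.
\end{lemma}
\begin{proof}
For $\beta=0$, define $\hat q=\Pi\bq$ for this proof only. For $\beta>0$, the
variance of a sample mean gives $\Ex\|\hat q-\Pi\bY\|\le M^{-1/4}$, and
\eqref{eq:variance} controls $\|\Pi(\bY-\bq)\|$. In both cases,
Lemma~\ref{lem:pilots} yields $\|\hat q-\bq\|\to0$ in probability.

Condition on $\bV$, the pilots, and the sampled tests with their labels. This
determines $J$, and the labels in $J$ remain independent Bernoulli$(q_j)$.
For $j\in\Gamma\cap J$, put $\tilde q_j=m_\Gamma(\bY)/d_\Gamma$. Because
$\hat q$ is constant on cells, the calculation in \eqref{eq:variance} gives
\[
\sum_{j\in J}|\tilde q_j-\hat q_j|
\le\sum_\Gamma\Bigl|\sum_{j\in\Gamma\cap J}(Y_j-q_j)\Bigr|
+M\|\bq-\hat q\|=o_P(M).
\]
We have $\B(m+1,d-m+1)=[(d+1)\binom dm]^{-1}$ and
$\binom dm\le e^{dh(m/d)}$. As $h$ is uniformly continuous,
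\[
-\log\hat Q(\bY)\le\sum_{j\in J}h(\tilde q_j)+M^{1/4}\log(M+1)
=\sum_{j\in J}h(\hat q_j)+o_P(M).
\]
Only $o(M)$ tests were sampled, so the last sum is within $o(M)$ of the sum
of the $|J|$ smallest values of $h(\hat q_j)$ over all tests. Replacing
$\hat q$ by $\bq$ changes that sum by at most
$\sum_j|h(\hat q_j)-h(q_j)|=o_P(M)$. Finally,
$|J|=M-\lfloor\beta M\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Given $\bV$, $\bY$, the pilots and the sampled tests, $\hat Q$ is fixed and
the remaining wrong rows are iid with law $g$. Apply Lemma~\ref{lem:false}
with $Q'=\hat Q$ and $t=\sqrt M$. A signature other than $\bY$ is carried
only by wrong rows. By \eqref{eq:lipschitz} and \eqref{eq:ghat}, for each
fixed $n$,
\begin{equation}
\max_{r\ne\bY}S_n(r)\le o_P(M).\label{eq:wrong}
\end{equation}
The score increases with multiplicity, and $k_\bY\ge K$.
Lemmas~\ref{lem:lln}--\ref{lem:code} therefore give
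\begin{equation}
S_n(\bY)\ge M\bigl(C^{(n)}-\Theta_M\bigr)-o_P(M).\label{eq:right}
\end{equation}
Choose a fixed $n_0$ with $C^{(n_0)}-1/n_0>\limsup\Theta_M$. With high
probability, \eqref{eq:right} makes the search stop by step $n_0$, while
\eqref{eq:wrong} prevents any other signature from crossing the threshold at
steps $1,\dots,n_0$. The selected signature is then $\bY$. The wrong fraction
of its group has conditional mean at most $Ng(\bY)/K$ given $(\bV,\bY)$. This
tends to zero in probability by Lemma~\ref{lem:lln}.
\end{proof}

\section{A converse for adaptive verification}
\label{sec:converse}
An adaptive selector can inspect the competing groups and ask for labels that
separate them. Each answer might then be worth a full bit, which is more than
$h(q_j)$. We rule this out by showing that accidental groups imitate $Q$ on
all subcubes at once. A \emph{subcube} is a subset of $\{0,1\}^M$ obtained by
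fixing some coordinates; there are $3^M$ of them.

We use the negative association of multinomial counts~\cite{jp}: if
$(k'_r)_r$ is multinomial and the functions $f_r$ are nonnegative and
nondecreasing, then $\Ex\prod_rf_r(k'_r)\le\prod_r\Ex f_r(k'_r)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Reduction.} The hypothesis forces $C<\infty$. Passing to subsequences,
assume that $M^{-1}\log(N/K)\to R\in[0,\infty]$ and that $K$ is constant or
tends to infinity.

Suppose first that $R>C$. Even with all labels known, success is at most
$\Ex[K/k_\bY]$. Given $(\bV,\bY)$, the count $k_\bY-K$ is binomial with mean
$(N-K)g(\bY)$. By Lemma~\ref{lem:lln}, this mean divided by $K$ tends to
infinity in probability. Chebyshev's inequality gives $\Ex[K/k_\bY]\to0$.

Otherwise $K$ is constant and $C-H_\beta/K<R\le C$. Decreasing $N$ cannot
hurt an informed selector, which can simulate extra wrong rows from $g$ and
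shuffle them in. We may thus assume $C-H_\beta/K<R<C$. Define
\[
\gamma=H-H_\beta,\qquad 4\delta=H_\beta-K(C-R)>0,\qquad
\tau=e^{-M(\gamma+3\delta)},
\]
and let $\mathcal T=\{r:g(r)>0,\ \alpha(r)\le\tau\}$. Lemma~\ref{lem:lln}
gives $M^{-1}\log\alpha(\bY)\to-\gamma-4\delta$ and $Ng(\bY)\to0$ in
probability. Hence, with high probability,
\begin{equation}
\bY\in\mathcal T\quad\text{and}\quad k_\bY=K.\label{eq:typical}
\end{equation}
Also with high probability, the $\lfloor\beta M\rfloor$ largest values of
$h(q_j)$ sum to at most $M(\gamma+\delta/2)$. Fix such a $\bV$, and fix the
selector's randomness.

\emph{Accidental groups on subcubes.} Define a measure on signatures by
\[
\mu_E(A)=\sum_{r\in A\cap\mathcal T}\alpha(r)\ind\{k_r\ge K\}.
\]
Let $\mu'$ be the same measure computed from the multiplicities $k'_r$ of the
wrong rows alone. The two differ only at $\bY$, so
$\mu_E(A)\le\mu'(A)+\tau$. Since $\Prob(k'_r\ge K)\le\binom NKg(r)^K$, the
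term of $\mu'$ at $r$ has mean at most $Q(r)$. Negative association and the
inequality $e^x\le1+2x$ on $[0,1]$ give
\[
\Ex\,e^{\mu'(A)/\tau}\le\prod_{r\in A\cap\mathcal T}\bigl(1+2Q(r)/\tau\bigr)
\le e^{2Q(A)/\tau}.
\]
By Markov's inequality and a union bound, with probability at least
$1-3^Me^{-2M}$,
\begin{equation}
\mu_E(A)\le2Q(A)+(2M+1)\tau\quad\text{for every subcube }A.
\label{eq:subcubes}
\end{equation}

\emph{Pruning the queries.} Fix a matrix $\mathbf e$ satisfying
\eqref{eq:subcubes}. The selector is now a binary decision tree of depth at
most $\lfloor\beta M\rfloor$, and we may assume that it repeats no query. Its
nodes are subcubes. Call a node $A$ \emph{light} if
$Q(A)<e^{-M(\gamma+\delta)}$, and stop each branch at its first light node.
Nodes of equal depth are disjoint and no internal node is light. The pruned
tree therefore has at most $(M+1)e^{M(\gamma+\delta)}$ leaves.

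Run this fixed tree on $r\sim Q$, and let $j_1,j_2,\dots$ be its queries. The
leaf $A$ that it reaches satisfies
$-\log Q(A)=\sum_t-\log q_{j_t}[r_{j_t}]$. Given the past, term $t$ has mean
$h(q_{j_t})$ and second moment at most $8/e^2<2$. Along every path, these
means sum to at most $M(\gamma+\delta/2)$. Chebyshev's inequality for the
centered martingale gives
\[
\sum_{\text{light leaves }A}Q(A)\le\frac{2M}{(\delta M/2)^2}
=\frac8{\delta^2M}.
\]

\emph{Conclusion.} Let $W(\mathbf e)$ consist of the light leaves together
with the one signature returned at each other leaf. Success implies
$\bY\in W(E)$. A single signature has $\mu_{\mathbf e}$-mass at most $\tau$,
so \eqref{eq:subcubes} yields
\[
\mu_{\mathbf e}(W(\mathbf e))\le\frac{16}{\delta^2M}
+(M+1)(2M+1)e^{-2\delta M}.
\]
By \eqref{eq:change}, the probability that success, \eqref{eq:typical} and
\eqref{eq:subcubes} all occur is at most
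$\sum_{\mathbf e}P_0(\mathbf e)\mu_{\mathbf e}(W(\mathbf e))$, summed over
matrices satisfying \eqref{eq:subcubes}. This tends to zero uniformly in the
fixed quantities, and every excluded event has vanishing probability.
\end{proof}

\section{B4 and exact inference under unequal tests}
Let $m_r=\sum_jr_j$ and $T_{yr}=\sum_{i,j:r_j=y}E_{ij}$ for $y\in\{0,1\}$.
With eight positive prior shapes, the configuration weights of~\cite{b4,cai}
are
\begin{align*}
w_r(\ell)={}&\B(a+\ell,N-\ell+b)\,\B(m_r+a_y,M-m_r+b_y)\\
&\cdot\B(T_{1r}-\ell m_r+a_1,Nm_r-T_{1r}+b_1)\\
&\cdot\B(T_{0r}+a_0,(N-\ell)(M-m_r)-T_{0r}+b_0),\qquad1\le\ell\le k_r.
\end{align*}
B4 scores a group by $w_r(k_r)$, joint MAP by $\max_\ell w_r(\ell)$, and the
exact marginal by $\sum_\ell\binom{k_r-1}{\ell-1}w_r(\ell)$.

Let $\bar V=\int V\,d\nu$ be a test's pass rate among wrong programs. For a
function $p=p(V)$ with values in $[0,1]$, draw bits
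$\xi\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\mathrm{Bernoulli}(\bar V)$
independently given $V$. Write $I(p)$ for their unconditional mutual
information.

\begin{theorem}[B4 cannot pass the one-candidate threshold]
\label{thm:b4}
Suppose that $V$ and $q$ take values in $[\varepsilon,1-\varepsilon]$ for
some $\varepsilon>0$, and that $\bar V$ is not almost surely constant. Let
$M,N\to\infty$ with $K=o(N)$. For any fixed prior shapes, all three rules
have success probability tending to zero if either
\begin{enumerate}
\item[(i)] $\liminf M^{-1}\log N>C-H$, or
\item[(ii)] $I(V(u))>I(q)$ for some bug type $u$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a signature $r$, put $s(r)=M^{-1}\sum_jr_j\,(1,\bar V_j)$. For a function
$p$ bounded away from zero and one, put $s(p)=(\Ex p,\Ex p\bar V)$. We first
show that, for any possibly random observed signature $r$ with $s(r)\to s(p)$
in probability, each of the three scores satisfies
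\begin{equation}
\frac1{NM}\log\operatorname{score}(r)\to I(p)-h(\Ex\bar V)
\quad\text{in probability}.\label{eq:score}
\end{equation}
Two wrong rows coincide with probability at most $(1-\varepsilon)^M$.
Counting equal pairs gives $\max_rk_r=o_P(N)$. The vector of column means has
expected $\|\cdot\|$-distance at most $K/N+N^{-1/2}$ from $(\bar V_j)_j$.
Hence $T_{yr}/(NM)\to\Prob(\xi=y,\zeta=1)$ and $m_r/M\to\Prob(\xi=1)$.
The first two Beta factors and the binomial coefficients contribute $O(N+M)$
to the log-score. By Stirling's formula, the last two contribute $-NM$ times
the conditional entropy of $\zeta$ given $\xi$, up to $o_P(NM)$ uniformly in
$\ell\le k_r$. This proves \eqref{eq:score}.

We have $s(\bY)\to s(q)$. It thus suffices to find, with high probability, a
wrong row whose statistic tends to $s(p)$ for some $p$ with $I(p)>I(q)$.
Under (ii), the inequality holds on a nonempty open set of types. Take the
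first wrong candidate with its type $u$ in that set. Conditional on $u$, its
statistic tends to $s(V(u))$, as required.

Under (i), we perturb $q$. Mutual information is convex in the channel from
$\zeta$ to $\xi$, so $I$ is convex, and it vanishes at constants. If
$I(q)>0$, put $p=q+t(q-\Ex q)$ with $t>0$. Then $q=(p+t\Ex q)/(1+t)$, so
$I(p)\ge(1+t)I(q)$. If $I(q)=0$, then $q$ and $\bar V$ are uncorrelated; put
$p=q+t\bar V$. Its covariance with $\bar V$ is positive, so $I(p)>0$.

In either case, let $D(p)=\min_u\Ex\,\mathrm{KL}(p\,\|\,V(u))$, using binary
relative entropy. As $t\to0$, $D(p)\to D(q)=C-H$. Choose $t$ and $\delta>0$
so small that $p$ stays away from zero and one and
$D(p)+\delta<\liminf M^{-1}\log N$. Let
$A=\{r:|s(r)-s(p)|\le M^{-1/4}\}$. Draw auxiliary labels $\bY'$ from
$Q'=\bigotimes_j\mathrm{Bernoulli}(p(V_j))$. Chebyshev's inequality and
Lemma~\ref{lem:lln}, applied to these labels, show that with high probability
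\[
\bY'\in A,\qquad g(\bY')\ge Q'(\bY')e^{-M(D(p)+\delta)}.
\]
Consequently $g(A)\ge\frac12e^{-M(D(p)+\delta)}$ with high probability over
$\bV$. Then $(N-K)g(A)\to\infty$, and some wrong row lies in $A$ with high
probability.
\end{proof}

For each fixed $K\ge2$, the interval $C-H<R<C-H/K$ is nonempty under these
assumptions. When $M^{-1}\log N$ tends to such an $R$, the universal selector
succeeds without verification and all three rules fail. In
Section~\ref{sec:example}, even condition (ii) holds:
\[
I(q)=\log2-\tfrac7{10}h(\tfrac47)-\tfrac3{10}h(\tfrac13)\approx0.0242,
\qquad I(V)=\log2-h(\tfrac58)\approx0.0316.
\]
The mechanism is visible in \eqref{eq:score}. B4 rewards a signature for
separating easy tests from hard ones, and this reward has order $NM$. A rare
group contributes only $o(NM)$, as do the prior and the marginal correction.

\section{What the threshold does and does not settle}
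Within this model, Theorem~\ref{thm:main} prices the developer's options in
one unit. A test adds $C-H_\beta/K$ nats. Correct candidates share the cost
of the unknown labels. Verifying a test removes its conditional entropy from
that cost. Knowing the true law does not move the threshold when correct
candidates are rare. Theorem~\ref{thm:b4} shows that agreement between B4 and
its exact marginal is no evidence that the matrix is exhausted: both can
fail where selection is possible.

\subsection{Limits of validity and practical use}
\textbf{Model.} Tests are independent, and wrong programs err independently
given their types. Shared bugs of fixed frequency are covered. Duplicated
bugs whose frequency vanishes with $N$ are not, and they could imitate a
small correct group. Nor do we treat tests generated in response to the
candidates.

\textbf{Rarity.} Part (a) of Theorem~\ref{thm:main} needs some restriction on
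$K/N$. Take one bug type, with $V$ and $Y$ independent fair bits. Then
$C=\infty$, but $K=N/3$ and $K=2N/3$ give the same matrix law with opposite
correct groups. This is a variant of Cai's two-world argument~\cite{cai}.

\textbf{Finite budgets.} Theorem~\ref{thm:finite} is nonasymptotic but
concerns informed selectors. For the universal selector we prove no
convergence rate, and its pilot sizes were chosen for the proof. We make no
claim about benchmark accuracy, and Theorem~\ref{thm:main} does not cover
$\Theta_M\to C$.

\section*{Data Availability}
No data were collected. All numerical values are evaluations of the stated
formulas.

\appendix
\section{Correct programs that disagree}
\label{sec:disagree}
Correct programs can differ on tests that exercise unspecified behavior.
Cai~\cite{cai} reports 156 snapshots in which proxy-positive candidates have
different signatures, and BACE~\cite{bace} lets correct programs pass invalid
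tests at random. We now allow any joint behavior of the correct programs on a
test.

Fix $K$. A test is now a tuple $(V,Z_1,\dots,Z_K)$, where $Z_s$ is the
outcome of the $s$th correct program. Tests are iid, wrong rows are generated
as before, and a uniform injection $[K]\to[N]$ places the correct programs.
Assume that each function $u\mapsto\Ex[-\log V(u)[Z_s]]$ is continuous, and
call its minimum $C_s$. Writing $H(Z_T\mid V)$ for the conditional entropy of
$(Z_s)_{s\in T}$, put
\[
R^*=\max_{\emptyset\ne T\subseteq[K]}\frac1{|T|}
\Bigl(\sum_{s\in T}C_s-H(Z_T\mid V)\Bigr).
\]

\begin{theorem}[Capacity without a shared signature]
\label{thm:disagree}
Let $M^{-1}\log N\to R\in(0,\infty)$, with no verification. If $R<R^*$, one
selector that knows neither $K$ nor the law succeeds with high probability.
If $R>R^*$, every informed selector has success probability tending to zero.
\end{theorem}
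\begin{proof}
\emph{Achievability.} Form the cells and $\hat g_n$ as in
Section~\ref{sec:selector}, and condition on a placement that avoids the
pilots. For a set $A$ of non-pilots, let $E_A$ be its submatrix. Let
$\hat H(A)$ be the sum over cells $\Gamma$ of $|\Gamma|$ times the entropy of
the empirical law of the columns of $E_A$ in $\Gamma$. Define
\[
\Lambda_n(A)=-\hat H(A)-\sum_{i\in A}\bigl(\log(N\hat g_n(E_i))+M/n\bigr),
\qquad\Lambda_n(\emptyset)=0.
\]
For $n=1,\dots,L$, maximize $\Lambda_n$ over $|A|\le n$. At the first
positive maximum, return a member of a maximizer. If there is none, return
any candidate.

Fix $n$, and split $A$ into its correct part $A_1$ and wrong part $A_0$.
Refine the cells by the columns of $E_{A_1}$. By the chain rule,
$\hat H(A)-\hat H(A_1)$ is the total empirical entropy of $E_{A_0}$ on the
refined cells. At most $e^{\hat H(A)-\hat H(A_1)}$ values of $E_{A_0}$ have
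the same pattern counts on these cells. There are at most
$(M+1)^{2^{L+n}}=e^{o(M)}$ arrays of such counts. The rows in $A_0$ are
conditionally iid with law $g$, so
\[
\Ex\,\frac{e^{-\hat H(A)+\hat H(A_1)}}{\prod_{i\in A_0}Ng(E_i)}
\le e^{o(M)}N^{-|A_0|}.
\]
The sum of these expectations over $|A|\le n$ is $e^{o(M)}$. With high
probability, every ratio is therefore at most $e^{M/(2n)}$. By
\eqref{eq:lipschitz} and \eqref{eq:ghat}, it follows that with high
probability $\Lambda_n(A)<\Lambda_n(A_1)$ whenever $A_0\ne\emptyset$. Every
maximizer then contains only correct candidates.

Now let $T$ attain $R^*$, and let $A$ be the positions of those programs.
Apply Lemma~\ref{lem:pilots} and \eqref{eq:variance} to
$f(V)=\Prob(Z_T=z\mid V)$ for each pattern $z$. Uniform continuity of entropy
gives $\hat H(A)/M\to H(Z_T\mid V)$ in probability. By Lemma~\ref{lem:lln}
and \eqref{eq:ghat}, $\Lambda_{n_0}(A)>0$ with high probability for some
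fixed $n_0\ge K$. The search stops by step $n_0$ and returns a correct
candidate.

\emph{Converse.} Fix $\varepsilon>0$, and condition on $\bV$ and the
selector's randomness. Let $Q_T$ be the joint law of the correct rows indexed
by $T$. Call a tuple of rows $z=(z_1,\dots,z_K)$ \emph{typical} if every
$g(z_s)$ is positive and
\[
\ell_T(z):=\frac{Q_T(z_T)}{\prod_{s\in T}g(z_s)}\le\varepsilon N^{|T|}
\quad\text{for every nonempty }T\subseteq[K].
\]
Since $R>R^*$, Lemma~\ref{lem:lln} and the law of large numbers show that the
true tuple is typical with high probability, averaged over $\bV$.

Fix $s$. Given that correct program $s$ occupies position $i$, let $P_i$ be
the law of $E$ restricted to the event that the true tuple is typical. Its
density with respect to $P_0$ is
\[
f_i(E)=\Ex_\sigma\bigl[\ell_{[K]}(E_\sigma)
\ind\{E_\sigma\text{ is typical}\}\bigr],
\]
where $\sigma$ is a uniform injection with $\sigma(s)=i$, and
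$E_\sigma=(E_{\sigma(1)},\dots,E_{\sigma(K)})$.

To bound $\int f_i^2\,dP_0=\int f_i\,dP_i$, let $T\ni s$ be the set of
indices that $\sigma$ sends to truly correct positions. The other rows of
$E_\sigma$ are wrong. Integrating them against $g$ leaves at most
$\ell_T\ind\{\ell_T\le\varepsilon N^{|T|}\}\le\varepsilon N^{|T|}$. A given
$T$ occurs with probability $O_K(N^{1-|T|})$. Hence
$\int f_i^2\,dP_0\le D_K\varepsilon N$ for a constant $D_K$. If $\hat\imath$
is the returned index, two applications of Cauchy--Schwarz give
\[
\frac1N\sum_iP_i(\hat\imath=i)
\le\frac1N\sum_i\sqrt{D_K\varepsilon N\,P_0(\hat\imath=i)}
\le\sqrt{D_K\varepsilon}.
\]
Summing over $s$ bounds success by $K\sqrt{D_K\varepsilon}+o(1)$. Let
$\varepsilon\to0$.
\end{proof}

\paragraph{Interpretation.}
Suppose the correct programs are exchangeable given $V$, as they are under
independent sensor noise with a common rate. Conditioning reduces entropy, so
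$H(Z_T\mid V)/|T|$ is nonincreasing in $|T|$, and
\[
R^*=C_1-\frac{H(Z_1,\dots,Z_K\mid V)}K.
\]
Identical rows recover $C-H/K$. The form of the threshold thus survives
disagreement. The selector above, however, searches subsets of candidates,
and we do not prove a nearly linear running time in this setting.

\end{document}
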